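# Stochastic Q-learning Reaches the Optimal Values with One Sampled and One Remembered Action

Claude

*Autonomous unpublished manuscript*

## Abstract

When the action set is large, the maximization in Q-learning dominates the cost of each step. Stochastic Q-learning, due to Fourati, Aggarwal and Alouini, maximizes over a few of the $n$ actions. Its convergence theorem covers only memoryless updates, gives no rate, and has a limit that can be far from optimal. In this paper, we prove that remembering one action per state gives almost sure convergence to the optimal Q-function, under the same step-size conditions and with a single sampled action per step. On one Markovian trajectory, accuracy $\varepsilon$ is reached in $\widetilde O(H^4/(\mu_{\min}\varepsilon^2)+t_{\rm hit})$ steps, where $H$ is the effective horizon, $\mu_{\min}$ the least stationary state-action probability, and $t_{\rm hit}$ the largest mean hitting time. This matches the best bound we know for exact Q-learning, with one comparison per step. We also show that matching the limiting policy of memoryless Stochastic Q-learning with $k$ sampled actions has minimax sample complexity $\widetilde\Theta(|\mathcal S|kH^3/\varepsilon^2)$, independently of $n$.

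## 1 Introduction

Value-based reinforcement learning (RL) improves its decisions by repeatedly maximizing an estimated value function. In recommendation, routing and discretized control, this maximization can range over very many actions. A direct implementation of Q-learning (Watkins and Dayan, 1992) inspects all $n$ of them at every step.

Fourati et al. (2024) proposed to inspect a small random set, optionally joined with a memory of recently exploited actions. Their main theorem treats value updates without memory. Under the Robbins–Monro conditions, the iterates converge to a function $Q_{\mathbb P}$ that depends on the sampling law $\mathbb P$. This function is optimal for an agent restricted to the sampled actions. With $\lceil\log n\rceil$ samples, it can miss almost all of the value of the original problem (Lemma 5.1).

Their experiments use memory, and their analysis of memory assumes that the maximizing action has stopped changing. During learning, however, the remembered action may lose value long before a better one is sampled, and the resulting error enters later targets. This leads to our question: *can stochastic maximization recover the optimal values, as quickly as exact maximization does?*

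We answer both parts affirmatively for finite discounted problems. Our contributions are as follows.

- We prove that Stochastic Q-learning with memory converges almost surely to the optimal Q-function, and that the remembered actions are eventually optimal. No stability, action-gap or uniqueness assumption is needed (Theorem 6.1).
- We give a finite-time bound that allows history-dependent exploration (Theorem 6.2). For a fixed behavior policy, one sampled action attains the rate that Peng (2026) proved for exact Q-learning. Our bound also allows any initial table in the range of the values, where that result starts from zero (Corollary 6.4).
- We show that the policy associated with $Q_{\mathbb P}$ can be matched without trying most actions, and we determine the cost up to logarithmic factors (Theorems 7.1 and 7.2). For $k=\lceil\log n\rceil$, the dependence on $n$ is polylogarithmic.

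## 2 Related Works

Maximization over sampled actions goes back at least to Szepesvári and Littman (1996). Boutilier et al. (2018, Theorem 2) state convergence of Q-learning when the available actions are random. As in Fourati et al. (2024), the limits depend on the sampling law. Van de Wiele et al. (2020) and Tavakoli et al. (2024) combine sampling with learned proposals in deep RL.

The closest work with memory is doubly-asynchronous value iteration (Tian et al., 2022). It compares sampled actions with a best-so-far action and converges to the optimal values, but it computes exact backups from a known model. Zeng et al. (2020) use a similar incremental maximum with batches of simulator samples and monotone updates. In contrast, we treat single noisy transitions, under which the remembered value can decrease. Stale actions are a known source of failure in asynchronous policy iteration (Williams and Baird, 1993).

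For exact Q-learning, Li et al. (2024a) proved the bound $\widetilde O(H^4/(\mu_{\min}\varepsilon^2)+Ht_{\rm mix}/\mu_{\min})$ and showed that the fourth power is necessary for that algorithm. Peng (2026) replaced the second term by a hitting time. We borrow monotone comparison from Wainwright (2019). From Peng we borrow the ideas of comparing with fixed envelopes and of correcting by hitting times. Our envelopes come from a logarithmic transform in the spirit of Catoni (2012), and our hitting-time argument runs forward in time and treats all policies at once. Dividing a step size by the probability of the action appears in Leslie and Collins (2005).

With a simulator, the minimax cost of near-optimal control is $\widetilde\Theta(|\mathcal S|nH^3/\varepsilon^2)$ (Azar et al., 2013; Agarwal et al., 2020; Li et al., 2024b), and model-free methods attain it (Chen et al., 2026). Section 7 replaces $n$ by $k$ for an analogue of the smoothed bandit benchmark of Krishnamurthy et al. (2020). It uses the leave-one-out argument of Agarwal et al. (2020), a pessimistic penalty as in offline RL (Rashidinejad et al., 2021), and a mixture of many short and few long trials, as in Hyperband (Li et al., 2018).

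## 3 Problem Description

Consider a Markov decision process (MDP) with a finite state set $\mathcal S$, a set $\mathcal A$ of $n$ actions, transition law $P$, reward function $r$ and discount $\gamma\in[0,1)$. We rescale the rewards to $[0,1]$ and put $H=1/(1-\gamma)$. For a pair $x=(s,a)$, write $P_xV=\sum_{s'}P(s'\mid x)V(s')$. Norms are sup-norms, logarithms are natural, and $\widetilde O$ hides logarithmic factors.

The optimal values satisfy
$$Q^*(x)=r(x)+\gamma P_xV^*,\qquad V^*(s)=\max_aQ^*(s,a).$$
Let $\mathcal A^*(s)$ be the set of maximizers. The values of a stationary policy $\pi$ are $V^\pi$ and $Q^\pi$.

For a law $\mathbb P$ on nonempty action sets, the limit in the theorem of Fourati et al. is the solution of
$$Q_{\mathbb P}(x)=r(x)+\gamma P_xV_{\mathbb P},\qquad V_{\mathbb P}(s)=\mathbb E_{\mathcal C\sim\mathbb P}\max_{a\in\mathcal C}Q_{\mathbb P}(s,a).$$
These are the values of the policy $\pi_{\mathbb P}$ that draws $\mathcal C$ and plays its best action according to $Q_{\mathbb P}$. We reserve the symbol $Q^*$ for the optimum of the original MDP.

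## 4 Proposed Approach

### 4.1 Stochastic Q-learning with Memory

Algorithm 1 is the memory-based method of Fourati et al., with one remembered action $m_t(s)$ per state. We call this action the *incumbent*.

> **Algorithm 1.** Start from a table $Q_0$ and incumbents $m_0$. For $t=0,1,\dots$:
>
> 1. Observe $s_t$ and draw a set $\mathcal R_t\subseteq\mathcal A$.
> 2. Let $m_{t+1}(s_t)$ maximize $Q_t(s_t,\cdot)$ over $\mathcal R_t\cup\{m_t(s_t)\}$.
> 3. Choose an action $a_t$, a step size $\alpha_t\in[0,1]$ and a set $\mathcal R'_t\subseteq\mathcal A$. Put $x_t=(s_t,a_t)$ and $U_t(s)=\max\{Q_t(s,b):b\in\mathcal R'_t\cup\{m_{t+1}(s)\}\}$.
> 4. Observe $s'_t\sim P(\cdot\mid x_t)$ and set
> $$Q_{t+1}(x_t)=(1-\alpha_t)Q_t(x_t)+\alpha_t\,[r(x_t)+\gamma U_t(s'_t)].$$
>
> All other entries of $Q$ and $m$ are unchanged.

Let $\mathcal F_t$ be the history up to the observation of $s_t$, and $\mathcal G_t$ the history through step 3. Given $\mathcal G_t$, the successor has law $P(\cdot\mid x_t)$. All choices may depend on the past. We do not require $s_{t+1}=s'_t$, so episodes and simulators are included.

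Our only assumption on the sampled sets is that, for some $\rho>0$,
$$\Pr\big(\mathcal R_t\cap\mathcal A^*(s_t)\ne\emptyset\mid\mathcal F_t\big)\ge\rho\quad\text{for all }t.\tag{1}$$
A uniform set of size $k$ gives $\rho=k/n$. If sampling is skipped on exploratory steps, which occur with probability at most $q<1$, we may take $\rho=(1-q)k/n$.

The proofs use the target only through the inequalities
$$Q_t(s,m_t(s))\le U_t(s)\le\max_bQ_t(s,b).\tag{2}$$
They therefore also cover larger memories that contain the incumbent. With $|\mathcal R_t|=1$ and $\mathcal R'_t=\emptyset$, a step reads four table entries and makes one comparison.

### 4.2 Stochastic Maximization over Trials

Estimating a whole table requires trying every action. To obtain only a policy, we can instead use random sampling to decide which actions are tried at all.

> **Algorithm 2.** The inputs are a distribution $p$ on $\mathcal A$, an integer $K$, and $\lambda,L>0$.
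>
> 1. For each state $s$ and $j=1,\dots,K$, independently draw $a_{s,j}\sim p$. Collect $\ell_j=\lceil K/j\rceil$ successors $s'_{s,j,i}$ of $(s,a_{s,j})$.
> 2. Define the scores
> $$\Psi_{s,j}(V)=r(s,a_{s,j})+\frac{\gamma}{\ell_j}\sum_{i=1}^{\ell_j}V(s'_{s,j,i})-\frac{L}{\lambda\ell_j}.$$
> 3. Find the fixed point $\widehat V$ of $(\widehat\Phi V)(s)=\max\{0,\max_j\Psi_{s,j}(V)\}$.
> 4. Return the policy $m$ that plays at $s$ the action of a trial maximizing $\Psi_{s,j}(\widehat V)$.

The map $\widehat\Phi$ is a monotone $\gamma$-contraction and preserves $[0,H]^{\mathcal S}$. The algorithm uses at most $K(2+\log K)$ transitions per state.

## 5 Stochastic Maximization Analysis

We now compare the errors of the two kinds of stochastic maximization. The proofs are in Appendix B.

### 5.1 Memoryless Stochastic Maximization

**Lemma 5.1.** *Let $\mathbb P$ be uniform on sets of size $k$. The largest value of $\|Q^*-Q_{\mathbb P}\|$ over MDPs with $n$ actions and discount $\gamma$ is*
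$$\gamma H\,\frac{1-k/n}{1-\gamma k/n}.$$

Thus every sublinear choice of $k$ has worst-case bias $(1-o(1))\gamma H$, while all values lie in $[0,H]$.

### 5.2 Stochastic Maximization with Memory

We measure how far the incumbent lags behind the optimal actions by
$$g_t(s)=\Big(\min_{a\in\mathcal A^*(s)}Q_t(s,a)-Q_t(s,m_t(s))\Big)_+.$$
By (2),
$$|U_t(s)-V^*(s)|\le\|Q_t-Q^*\|+g_t(s).\tag{3}$$
The lag vanishes even if the maximizer of $Q_t(s,\cdot)$ changes forever.

**Lemma 5.2.** *Assume (1). If, almost surely, $\sum_t\alpha_t^2<\infty$ and $s$ is visited infinitely often, then $g_t(s)\to0$ almost surely.*

For a quantitative version, we measure time by how fast exact Q-learning with zero rewards forgets its initial table.

**Definition 5.3.** Start from $Z_u\equiv1$ and, on the observed transitions, update
$$Z_{t+1}(x_t)=(1-\alpha_t)Z_t(x_t)+\alpha_t\gamma\max_bZ_t(s'_t,b).$$
The interval $[u,v)$ is an *epoch* if $\|Z_v\|\le1/4$. Let $J_t$ be the largest number of disjoint epochs in $[0,t)$.

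Note that $Z_t\ge0$ and that $\|Z_t\|$ is nonincreasing. For parameters $L\ge1$ and $\eta>0$, we use the following step-size conditions, for all $t$ and all $a\in\mathcal A$:
$$\alpha_t\le\eta\le\frac1{128HL},\qquad \mathbb E\big[\alpha_t\mathbf 1\{a_t\in\{a,m_{t+1}(s_t)\}\}\mid\mathcal F_t\big]\le\frac{\rho}{128HL}.\tag{4}$$
The second condition limits the expected movement of two entries of the table. Under uniform exploration its left side is at most $2\eta/n$, and the factor $1/n$ cancels against $\rho\ge1/n$. This cancellation is why one sampled action suffices.

**Lemma 5.4.** *Assume (1) and (4), and put $\zeta=2\sqrt{\eta HL}$. With probability at least $1-3Te^{-L}$, for every epoch $[u,v)$ and every $t$ with $v\le t\le T$,*
$$\|g_t\|\le\zeta+\frac1{32H}\max_{u\le i<t}\big(\|Q_i-Q^*\|+\|U_i-V^*\|\big).$$

## 6 Stochastic Q-learning Convergence

Our first theorem keeps the step-size hypotheses of Fourati et al. and has the optimal Q-function as its limit. Write $\alpha_t(x)=\alpha_t\mathbf 1\{x_t=x\}$.

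**Theorem 6.1.** *Run Algorithm 1 from any $Q_0$ and $m_0$, and assume (1). Suppose that almost surely $\sum_t\alpha_t(x)=\infty$ and $\sum_t\alpha_t(x)^2<\infty$ for every pair $x$. Then, with probability one, $Q_t\to Q^*$, and $m_t$ is an optimal policy for all sufficiently large $t$.*

The second theorem gives a rate. It needs no stationarity of the behavior.

**Theorem 6.2.** *Run Algorithm 1 with $0\le Q_0\le H$, and assume (1) and (4). With probability at least $1-5Te^{-L}$, for all $t\le T$,*
$$\|Q_t-Q^*\|\le18\sqrt{\eta H^3L}+2H\,2^{-\lfloor J_t/2\rfloor}.$$

To compare with exact Q-learning, consider the *Markovian setting*. Here $s_{t+1}=s'_t$, and $a_t$ is drawn from a fixed positive policy $\pi_b(\cdot\mid s_t)$, independently of $\mathcal R_t$ and the earlier history. The state chain is irreducible, possibly periodic, with stationary law $\nu$. Put $\mu(s,a)=\nu(s)\pi_b(a\mid s)$ and $\mu_{\min}=\min_x\mu(x)$. Let $h(v,s)$ be the mean time to hit $s$ from $v$, with $h(s,s)=0$, and let $t_{\rm hit}=\max h$. We use the step sizes
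$$\alpha_t=\eta\min\Big\{1,\frac1{n\,\pi_b(a_t\mid s_t)}\Big\},\tag{5}$$
which are constant when $\pi_b$ is uniform.

**Lemma 6.3.** *There is an absolute constant $C_0$ with the following property. In the Markovian setting with steps (5), suppose $L\ge1$, $\eta\le1/(C_0H^2L)$, and*
$$N\ge C_0\Big(\frac{H}{\eta\mu_{\min}}+L\,t_{\rm hit}\Big).$$
*Then, from any initial state, $[0,N)$ is an epoch with probability at least $1-10|\mathcal S|nNe^{-L}$.*

**Corollary 6.4.** *There are absolute constants $C_1,C_2$ with the following property. In the Markovian setting, let $\mathcal R_t$ be a fresh uniform set of any fixed size $k\ge1$. Let $0\le Q_0\le H$, $0<\varepsilon\le\sqrt H$, $0<\delta<1$ and $L=\log(15|\mathcal S|nT/\delta)$. Use (5) with $\eta=\varepsilon^2/(C_1H^3L)$. If*
$$T\ge C_2L\Big(\frac{H^4}{\mu_{\min}\varepsilon^2}+t_{\rm hit}\Big)\log\frac{4H}{\varepsilon},$$
*then $\|Q_T-Q^*\|\le\varepsilon$ with probability at least $1-\delta$.*

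**Remark 6.5.** The bound is the same for $k=1$ as for $k=n$. For exact, zero-initialized Q-learning with a constant step and $\varepsilon\le1$, Peng (2026, Theorem 3.1) obtains $\widetilde O(H^4/(\mu_{\min}\varepsilon^2)+\mathfrak h_\star)$. There, $\mathfrak h_\star$ is the largest mean hitting time of the reversed state-action chain. Time reversal preserves commute times, so $t_{\rm hit}\le2\mathfrak h_\star$.

Theorem 6.2 also covers exploration that follows the current estimates, including the policy of Fourati et al. Call an interval a *sweep* if every pair is updated in it with step size $\eta$.

**Corollary 6.6.** *Let $0\le Q_0\le H$, $0<\varepsilon\le H$, $0<\delta<1$ and $L=\log(5T/\delta)$. Consider either of the following cases.*

*(a) The behavior is arbitrary, (1) holds, and $\alpha_t=\eta=\min\{\varepsilon^2/H^3,\rho/H\}/(1296L)$.*

*(b) With conditional probability at most $1/2$, the agent takes $\mathcal R_t=\emptyset$ and plays a uniform action with step $\eta=\varepsilon^2/(1296H^3L)$. Otherwise it draws a uniform set of size $k\ge1$ and plays the new incumbent with step $\eta/n$.*

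*Then, with probability at least $1-\delta$, we have $\|Q_t-Q^*\|\le\varepsilon$ at every $t\le T$ preceded by $2\lceil3H\rceil\lceil1/\eta\rceil\lceil\log_2(4H/\varepsilon)\rceil$ disjoint sweeps.*

The number of sweeps is $\widetilde O(H^4/\varepsilon^2+H^2/\rho)$ in case (a), and $\widetilde O(H^4/\varepsilon^2)$ in case (b).

We outline the arguments here and give them in full in Appendix A. By (3) and Lemma 5.2, the update is a contraction with a vanishing perturbation, which gives Theorem 6.1. For the rate, we compare $Q_t$ with two slightly distorted copies of $Q^*$. The next lemma shows that the noise relative to these copies behaves as if its variance were of order $H$, although its range is also of order $H$.

**Lemma 6.7.** *For $0<|\lambda|\le1/(2H)$, let $f_\lambda(v)=\lambda^{-1}\log(1+\lambda v)$ on $[0,H]$. This function is increasing, and $|f_\lambda(v)-v|\le|\lambda|H^2$. For $\lambda>0$ we have $f_\lambda(v)\le v\le f_{-\lambda}(v)$, and $f_{-\lambda}$ is convex. For either sign of $\lambda$, any $V\in[0,H]^{\mathcal S}$ and $q=r(x)+\gamma P_xV$,*
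$$\lambda\big[r(x)+\gamma f_\lambda(P_xV)-f_\lambda(q)\big]\le\lambda^2H,\tag{6}$$
$$\mathbb E_{s'\sim P(\cdot\mid x)}\exp\Big(\lambda\big[r(x)+\gamma f_\lambda(V(s'))-f_\lambda(q)\big]\Big)\le e^{\lambda^2H}.\tag{7}$$

After this noise is subtracted, the error follows the recursion of Definition 5.3, perturbed by the lag. Lemma 5.4 bounds the lag by the noise level plus a small multiple of the recent error divided by $H$. Every two epochs therefore halve the error bound until it reaches the order $H\zeta$.

## 7 Sample Complexity Independent of the Number of Actions

Given a distribution $p$ on $\mathcal A$ and $k\ge1$, call a stationary policy *$k$-smooth* if $\pi(a\mid s)\le k\,p(a)$ for all $s,a$. If sets drawn from $\mathbb P$ have mean size $k$, then $\pi_{\mathbb P}$ is $k$-smooth for $p(a)=\mathbb P(a\in\mathcal C)/k$. For uniform $p$, every policy is $n$-smooth.

**Theorem 7.1.** *Let $0<\varepsilon\le H$ and $0<\delta<1$. Run Algorithm 2 with*
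$$\lambda=\frac{\varepsilon}{6H^2},\qquad L=C\log\frac{2|\mathcal S|kH^2}{\varepsilon\delta},\qquad K=\Big\lceil\frac{8kL^2}{\lambda^2H}\Big\rceil,$$
*where $C$ is a sufficiently large absolute constant. It uses $O(|\mathcal S|kH^3L^3/\varepsilon^2)$ transitions. For any fixed $k$-smooth policy $\pi$, its output satisfies $V^m\ge V^\pi-\varepsilon$ at all states with probability at least $1-\delta$. In particular, this holds with $V^\pi=V_{\mathbb P}$.*

The trial lengths are unequal because a smooth policy may draw its value from rare actions with large advantages, or from common actions with small ones. Many short trials find the former, and a few long trials certify the latter. The resulting rate is optimal up to logarithmic factors, even for the particular benchmark $V_{\mathbb P}$.

**Theorem 7.2.** *Let $|\mathcal S|\ge2$, $\gamma\ge1/2$ and $0<\varepsilon\le H/160$. Let $k\ge2$ divide $n$, and let $\mathbb P$ be uniform on sets of size $k$. Suppose an algorithm makes at most $T$ adaptive simulator queries. Suppose that on every MDP it returns, with probability at least $0.9$, a stationary policy of value at least $V_{\mathbb P}-\varepsilon$ at all states. Then $T\ge c|\mathcal S|kH^3/\varepsilon^2$ for an absolute constant $c>0$.*

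Both theorems are proved in Appendix C.

## 8 Discussion

Memory changes the role of the subset size. Without memory, the size determines the limit. With memory, the limit is $Q^*$ for every size, and suitable step sizes remove the size from the rate as well. A heap can maintain exact maxima of a table at cost $O(\log n)$ per update. Algorithm 1 obtains the same guarantee at constant cost, with one extra stored action per state.

The results have limits. They concern finite state spaces and do not cover the deep variants of Fourati et al. The lower bound of Li et al. (2024a) concerns exact Q-learning, and we do not prove a separate $H^4$ lower bound for $k=1$. Algorithm 2 attains the minimax power $H^3$, but it stores its transitions and returns a policy rather than a full Q-table.

## 9 Conclusion

One sampled action and one remembered action suffice for Stochastic Q-learning to converge to the optimal values at the rate known for exact Q-learning. If the aim is only to match the memoryless limiting policy, the minimax number of samples depends on the size of the sampled set and not on the size of the action space.

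## Appendix A. Stochastic Q-learning Convergence Proofs

We repeatedly use Ville's inequality: a nonnegative supermartingale starting at $1$ ever exceeds $e^L$ with probability at most $e^{-L}$.

### A.1 Proof of Theorem 6.1

We use the following case of Singh et al. (2000, Lemma 1). On a finite set, let
$$\Delta_{t+1}(x)=(1-\alpha_t(x))\Delta_t(x)+\alpha_t(x)F_t(x),$$
where $\alpha_t,\Delta_t,F_{t-1}$ are $\mathcal G_t$-measurable and $F_t$ is uniformly bounded. Suppose the steps lie in $[0,1]$ and satisfy the two summability conditions of Theorem 6.1. If $\|\mathbb E[F_t\mid\mathcal G_t]\|\le\gamma\|\Delta_t\|+c_t$ with $\gamma<1$ and $c_t\to0$ almost surely, then $\Delta_t\to0$ almost surely.

Take $\Delta_t=Q_t-Q^*$ and
$$F_t(x)=\mathbf 1\{x=x_t\}\,\gamma\,[U_t(s'_t)-P_xV^*].$$
By induction $\|Q_t\|\le\max\{\|Q_0\|,H\}$, so $F_t$ is bounded. By (3), the mean condition holds with $c_t=\|g_t\|$. The step-size hypotheses imply those of Lemma 5.2, so $c_t\to0$. Hence $Q_t\to Q^*$.

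Finally,
$$V^*(s)-Q^*(s,m_t(s))\le2\|\Delta_t\|+g_t(s)\to0.$$
The left side is nonnegative and takes finitely many values, so it is eventually zero. ∎

### A.2 Proof of Theorem 6.2

We first control noise that is averaged with adaptive step sizes.

**Lemma A.1.** *Let $\alpha_t\le\eta$, $\sigma>0$ and $\lambda=\sqrt{\eta L/\sigma}$. Let $\chi_t$ be $\mathcal F_{t+1}$-measurable with $\mathbb E[e^{\lambda\chi_t}\mid\mathcal G_t]\le e^{\lambda^2\sigma}$. Put $W_0=0$ and $W_{t+1}(x)=(1-\alpha_t(x))W_t(x)+\alpha_t(x)\chi_t$. With probability at least $1-Te^{-L}$, we have $W_t(x)\le2\sqrt{\eta\sigma L}$ for all $x$ and all $t\le T$.*

*Proof.* For $u<T$, let $M_{u,t}=\sum_{i=u}^{t-1}\alpha_i(x_u)(\chi_i-\lambda\sigma)$. Since $\alpha_i/\eta\le1$, Jensen's inequality shows that $\exp(\lambda M_{u,t}/\eta)$ is a supermartingale in $t$. With the stated probability, all $M_{u,t}$ are therefore at most $\eta L/\lambda=\lambda\sigma$.

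Suppose $W_t(x)>\lambda\sigma$, and let $u<t$ be the last time with $W_u(x)\le\lambda\sigma$. Then $x_u=x$ and $W_{u+1}(x)-\lambda\sigma\le\alpha_u(\chi_u-\lambda\sigma)$. For $u<i<t$, the increment $\alpha_i(x)(\chi_i-W_i(x))$ is at most $\alpha_i(x)(\chi_i-\lambda\sigma)$. Summing gives $W_t(x)\le\lambda\sigma+M_{u,t}\le2\lambda\sigma$. ∎

**Removing the noise.** Put $\lambda=\sqrt{\eta L/H}$, so that $\zeta=2\lambda H$ and $\lambda H<1/2$. Define, entrywise,
$$\underline Q=f_\lambda(Q^*),\quad\underline V=f_\lambda(V^*),\quad\overline Q=f_{-\lambda}(Q^*),\quad\overline V=f_{-\lambda}(V^*).$$
Then $0\le\underline Q\le Q^*\le\overline Q\le3H/2$, and likewise for $V$. By (7), Lemma A.1 applies with $\sigma=H$ to both
$$\chi_t^+=r(x_t)+\gamma\underline V(s'_t)-\underline Q(x_t),\qquad\chi_t^-=\overline Q(x_t)-r(x_t)-\gamma\overline V(s'_t).$$
With probability at least $1-5Te^{-L}$, the corresponding averages satisfy $W^\pm_t\le\zeta$ for $t\le T$, and the conclusion of Lemma 5.4 holds. The rest of the proof is deterministic on this event.

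Let $D_t^+=Q_t-\underline Q-W_t^+$ and $D_t^-=\overline Q-Q_t-W_t^-$. Only the entry $x_t$ changes at step $t$, and
$$\begin{aligned}D^+_{t+1}(x_t)&=(1-\alpha_t)D_t^+(x_t)+\alpha_t\gamma\,(U_t-\underline V)(s'_t),\\ D^-_{t+1}(x_t)&=(1-\alpha_t)D_t^-(x_t)+\alpha_t\gamma\,(\overline V-U_t)(s'_t).\end{aligned}\tag{8}$$

Say that $B$ is *valid from $u$* if $D_t^\pm\le B$ and $\|U_t-V^*\|\le2B$ for all $u\le t\le T$. In that case $\|Q_t-Q^*\|\le B+\zeta$ on the same range, and every larger number is also valid. Since $Q_t$ and $U_t$ stay in $[0,H]$, (8) shows that $2H$ is valid from $0$.

**Halving the bound.** Suppose $B\ge16H\zeta$ is valid from $u$. Let $[u,v)$ and $[u',v')$ be epochs with $v\le u'$ and $v'\le T$. For $u'\le t\le T$, Lemma 5.4 gives $\|g_t\|\le\zeta+B/(8H)$. Put
$$\beta=2\zeta+\frac B{8H}\le\frac B{4H}.$$
We have $\underline V(s)=\max_b\underline Q(s,b)$, and $\overline V(s)=\overline Q(s,a)$ for every $a\in\mathcal A^*(s)$. Hence (2) and the definition of $g_t$ give
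$$(U_t-\underline V)(s)\le\max_bD_t^+(s,b)+\beta,\qquad(\overline V-U_t)(s)\le\max_bD_t^-(s,b)+\beta.\tag{9}$$

Start the recursion $Z$ at time $u'$. Since $\gamma(H+1)\le H$, induction using (8) and (9) yields
$$D_t^\pm\le BZ_t+H\beta\qquad(u'\le t\le T).$$
For $t\ge v'$, this is at most $B/4+B/4$. Then (9) gives $\|U_t-V^*\|\le B/2+\beta\le B$. Thus $B/2$ is valid from $v'$.

Two epochs therefore replace any valid $B$ by $\max\{B/2,8H\zeta\}$. It follows that $\max\{2H2^{-\lfloor J_t/2\rfloor},8H\zeta\}$ is valid from $t$. Adding $\zeta$ and using $9H\zeta=18\sqrt{\eta H^3L}$ proves the theorem. ∎

### A.3 Proof of Lemma 6.3

The idea is to give each state its own clock and to show that it never runs far ahead of the average clock of its successors. All $O(\cdot)$ constants below are absolute, and $C_0$ is chosen large relative to them.

Let $z_t(s)$ and $z_t(s,a)$ count visits before time $t$. Define
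$$\psi_t(s)=h(s_0,s)+\frac{z_t(s)}{\nu(s)},\qquad\widetilde\psi_t(s,a)=h(s_0,s)+\frac{z_t(s,a)}{\mu(s,a)},\qquad d=\frac N{64H}.$$
The hypotheses give $N\mu_{\min}\ge C_0^2H^3L$. We claim that, with high probability, the following hold for all $s,a$ and all $t\le N$:

1. $|\psi_N(s)-N|\le N/16$.
2. $|\widetilde\psi_t(s,a)-\psi_t(s)|\le d$.
3. $\psi_t(s)-P_{s,a}\psi_t\le d$ whenever $s_t=s$.

**Claim 1.** Put $\bar h=t_{\rm hit}+1$. Successive return times to $s$ are independent copies of a variable $R$ with mean $1/\nu(s)\le\bar h$. We have
$$R^j\le j!\,\#\{0\le i_1\le\dots\le i_j<R\}.$$
Conditioning successively at times $i_{j-1},\dots,i_1$ gives $\mathbb ER^j\le j!\,\bar h^{j-1}/\nu(s)$. In the same way, the first hitting time of $s$ has $j$th moment at most $j!\,\bar h^j$. It is therefore $O(\bar hL)$ except with probability $e^{-L}$.

Apply Bernstein's inequality to sums of $j_\pm=\lceil(1\pm1/32)N\nu(s)\rceil$ return times. The relevant one-sided deviations are $O(\sqrt{N\bar hL}+\bar hL)$, each except with probability $e^{-L}$. For large $C_0$ this gives $j_-\le z_N(s)\le j_+$. Hence $|\psi_N(s)-N|\le N/32+2\bar h\le N/16$. In particular, $z_N(s)\le2N\nu(s)$.

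**Claim 2.** The actions at successive visits to $s$ are independent with law $\pi_b(\cdot\mid s)$. Apply Bernstein's inequality to the count of $a$ among the first $j$ visits, for each $j\le2N\nu(s)$. After division by $\mu(s,a)$, the deviation is $O(\sqrt{NL/\mu_{\min}}+L/\mu_{\min})\le d$, except with probability $2e^{-L}$ for each $s,a,j$.

**Claim 3.** Fix $x=(s,a)$, and let $\bar P$ be the kernel of the state chain. We use $P(\cdot\mid x)\le\bar P(\cdot\mid s)/\pi_b(a\mid s)$. The return-time formula gives $\sum_v\bar P(v\mid s)h(v,s)=1/\nu(s)-1$. At the first visit to $s$, the triangle inequality for hitting times therefore gives
$$\psi_t(s)-P_x\psi_t\le\sum_vP(v\mid x)\,[h(s_0,s)-h(s_0,v)]\le\sum_vP(v\mid x)h(v,s)\le\frac1{\mu(x)}.$$

Between consecutive visits to $s$, this difference increases by $1/\nu(s)-Y$. Here $Y$ is the sum of $w(v)=P(v\mid x)/\nu(v)$ over the states of the excursion, with $s$ counted once, at its end. The variables $Y$ for different excursions are independent and identically distributed. An excursion visits $v$ on average $\nu(v)/\nu(s)$ times, so $\mathbb EY=1/\nu(s)$.

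Let $G(v)$ be the expected sum of $w$ along the chain from $v$ until it hits $s$, both ends included, with $G(s)=w(s)$. Then $\sum_v\bar P(v\mid s)G(v)=\mathbb EY$, so $P_xG\le1/\mu(x)$. Expanding the square and using the Markov property,
$$\mathbb EY^2\le2\sum_v\frac{\nu(v)}{\nu(s)}w(v)G(v)=\frac{2P_xG}{\nu(s)}\le\frac2{\nu(s)\mu(x)}.$$

Since $Y\ge0$, we have $\mathbb Ee^{y(\mathbb EY-Y)}\le e^{y^2\mathbb EY^2/2}$ for $y\ge0$. For each $j\le2N\nu(s)$, the sum of the first $j$ increments is thus at most $\sqrt{8NL/\mu(x)}$, except with probability $e^{-L}$. For large $C_0$, this plus $1/\mu(x)$ is at most $d$.

**Decay of $Z$.** Put
$$c=\frac{16}{17N},\qquad\varphi_t=\min\{1,c\psi_t\},\qquad\chi_t=\gamma\,[P_{x_t}\varphi_t-\varphi_t(s'_t)].$$
By Hoeffding's lemma, Lemma A.1 applies with $\sigma=1$. The associated average satisfies $W_t\le\omega:=2\sqrt{\eta L}$ for $t\le N$, except with probability $Ne^{-L}$. The total failure probability is at most
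$$(3|\mathcal S|+4nN+2nN+N)e^{-L}\le10|\mathcal S|nNe^{-L}.$$

Work on the remaining event. The clocks are nondecreasing, so Claim 1 gives $\varphi_t=c\psi_t$ for $t\le N$. Also, (5) and $\nu(s)\ge n\mu_{\min}$ give $\alpha_t\mu(x_t)\ge\eta\mu_{\min}\ge1/d$.

Let $X_t=Z_t+c\widetilde\psi_t-W_t$. At step $t$, only the entry $x_t$ changes. It moves with step size $\alpha_t$ toward the target
$$\gamma\max_bZ_t(s'_t,b)+c\widetilde\psi_t(x_t)+\frac c{\alpha_t\mu(x_t)}-\chi_t.$$
Claim 2 gives $Z_t(s'_t,b)\le\max X_t+\omega-\varphi_t(s'_t)+cd$. Claims 2 and 3 give $c\widetilde\psi_t(x_t)\le P_{x_t}\varphi_t+2cd$. The target is therefore at most
$$\gamma\max X_t+\gamma\omega+4cd+(1-\gamma).$$
Since $4Hcd\le1/16$ and $X_0\le1+t_{\rm hit}/N\le17/16$, induction gives $X_t\le17/16+\gamma H\omega$. By Claims 1 and 2,
$$Z_N\le\frac{17}{16}+H\omega-\frac{15}{17}+\frac1{64}<\frac14,$$
where we used $H\omega\le2/\sqrt{C_0}\le1/20$. ∎

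### A.4 Proofs of Corollaries 6.4 and 6.6

In both corollaries the first term of Theorem 6.2 is at most $\varepsilon/2$, provided $C_1\ge1296$. It suffices to check (4) and to find $J=2\lceil\log_2(4H/\varepsilon)\rceil$ disjoint epochs.

For Corollary 6.4, take $C_1\ge\max\{C_0,1296\}$ and $\rho=1/n$. By (5), the expectation in (4) is at most $2\eta/n$, so (4) holds. Apply Lemma 6.3, conditionally on the past, to $J$ consecutive blocks of the least admissible length $N$. For large $C_2$ we have $JN\le T$. The total failure probability is at most $(5+10|\mathcal S|n)Te^{-L}\le\delta$.

For Corollary 6.6(a), condition (4) is immediate. In case (b), we may take $\rho=1/(2n)$. The expectation in (4) is at most $2\eta/n$, and $\eta\le1/(1296HL)$, so (4) holds again.

During $\lceil1/\eta\rceil$ sweeps, the step sizes of each pair sum to at least $1$. Every target in the recursion for $Z$ is at most $\gamma$ times the norm of $Z$ at the start of these sweeps. The norm is therefore multiplied by at most $\gamma+(1-\gamma)/e\le1-1/(2H)$. Repeating this $\lceil3H\rceil$ times produces an epoch, because $e^{-3/2}<1/4$. ∎

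### A.5 Proof of Lemma 6.7

The first assertions follow from differentiation and from $y-y^2\le\log(1+y)\le y$ for $|y|\le1/2$. Next,
$$1+\lambda q=\gamma(1+\lambda P_xV)+(1-\gamma)(1+\lambda Hr(x)).$$
Concavity of the logarithm and the same elementary bound give
$$\log(1+\lambda q)\ge\gamma\log(1+\lambda P_xV)+\lambda r(x)-\lambda^2H,$$
which is (6). By Jensen's inequality, $\mathbb E(1+\lambda V(s'))^\gamma\le(1+\lambda P_xV)^\gamma$. Together with (6), this gives (7). ∎

## Appendix B. Stochastic Maximization

### B.1 Proof of Lemma 5.1

Put $\rho=k/n$ and $E=\|V^*-V_{\mathbb P}\|$. Values are nonnegative, and a given optimal action is sampled with probability $\rho$. Hence
$$V^*(s)\ge V_{\mathbb P}(s)\ge\rho\,(V^*(s)-\gamma E).$$
Thus $E\le(1-\rho)H+\gamma\rho E$, and the upper bound follows from $\|Q^*-Q_{\mathbb P}\|\le\gamma E$.

For equality, take a state $s$ where one action pays $1$ and stays. All other actions pay $0$ and lead to an absorbing state with zero reward. Then $V^*(s)=H$ and $V_{\mathbb P}(s)=\rho/(1-\gamma\rho)$. The bound is attained at the paying action. ∎

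### B.2 Proof of Lemma 5.2

Let $\Lambda=\max\{\|Q_0\|,H\}$. An update moves one entry by at most $2\Lambda\alpha_t$. Let $I_t$ indicate that $\mathcal R_t$ contains no optimal action of $s_t$. Step 2 never increases the lag, and it sets the lag to zero when $I_t=0$. At a visit to $s$, therefore,
$$g_{t+1}(s)\le I_tg_t(s)+4\Lambda\alpha_t.$$
At other times the lag at $s$ is unchanged.

Fix an integer $M$ and put $d_t=4\Lambda\alpha_t\mathbf 1\{\sum_{i\le t}\alpha_i^2\le M\}$. Let $y_0=g_0(s)$. Set $y_{t+1}=I_ty_t+d_t$ at visits to $s$, and $y_{t+1}=y_t$ otherwise. Using (1) and $(y+d)^2\le(1+\rho)y^2+(1+1/\rho)d^2$, we obtain
$$\mathbb Ey_{t+1}^2\le\mathbb Ey_t^2-\rho^2\,\mathbb E[y_t^2\mathbf 1\{s_t=s\}]+(1+1/\rho)\,\mathbb Ed_t^2.$$
Since $\sum_td_t^2\le16\Lambda^2M$, summation shows that $\sum_{t:s_t=s}y_t^2<\infty$ almost surely. Each $y_t$ equals its value at the next visit to $s$, so $y_t\to0$.

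On the event $\sum_t\alpha_t^2\le M$, we have $g_t(s)\le y_t$ for all $t$. Taking the union over $M$ completes the proof. ∎

### B.3 Proof of Lemma 5.4

Call a time $i$ *successful* if $\mathcal R_i$ contains an optimal action of $s_i$. Put $\ell=\lceil L/\rho\rceil$. For $u<T$, let the window $\mathcal I_u$ consist of the first $\ell$ visits to $s_u$ at times $i\ge u$, or all such visits if there are fewer. Let $a_u^*$ be the first optimal action in $\mathcal R_u$ in a fixed ordering, or a fixed action if there is none. For $i\in\mathcal I_u$, define
$$\begin{aligned}\bar\alpha_i&=\alpha_i\mathbf 1\{a_i\in\{a_u^*,m_{i+1}(s_u)\}\},\\ w_i&=\alpha_i\big(\mathbf 1\{a_i=a_u^*\}-\mathbf 1\{a_i=m_{i+1}(s_u)\}\big),\\ \xi_i&=\gamma\,[V^*(s'_i)-P_{x_i}V^*].\end{aligned}$$
For each $u$, we exclude three events, each of probability at most $e^{-L}$.

First, by (1), a window contains $\ell$ unsuccessful visits with probability at most $(1-\rho)^\ell\le e^{-L}$.

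Second, put $\theta=\rho/(128HL)$. For $i\in\mathcal I_u$ with $i>u$, the action $a_u^*$ is $\mathcal F_i$-measurable. Since $e^y\le1+2y$ on $[0,1]$, condition (4) gives $\mathbb E[e^{\bar\alpha_i/\eta}\mid\mathcal F_i]\le e^{2\theta/\eta}$. Ville's inequality and $\bar\alpha_u\le\eta$ then give
$$\sum_{i\in\mathcal I_u}\bar\alpha_i\le\eta+2\theta(\ell-1)+\eta L\le\frac1{32H}.\tag{10}$$

Third, $w_i$ is $\mathcal G_i$-measurable and $w_i^2\le\eta\bar\alpha_i$. Given $\mathcal G_i$, the variable $\xi_i$ is centered and lies in an interval of length $H$. Apply Hoeffding's lemma and Ville's inequality with parameter $\lambda/\eta$, where $\lambda=\sqrt{\eta L/H}$. Together with (10), this shows that every initial segment of the window satisfies
$$\sum_iw_i\xi_i\le\frac{\lambda H^2}8\sum_i\bar\alpha_i+\frac{\eta L}\lambda\le2\lambda H=\zeta.\tag{11}$$

Work outside these $3T$ events. In an epoch, the step sizes of each pair sum to at least $3/4$, because $Z_v(x)\ge1-\sum_{u\le i<v}\alpha_i(x)$. By (10), the window beginning at the first visit to any state in the epoch is therefore completed inside the epoch. So every epoch ending by time $T$ contains a successful visit to every state.

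Fix an epoch $[u,v)$, a time $t$ with $v\le t\le T$, and a state $s$. Let $\tau\ge u$ be the last successful visit to $s$ before $t$. There are at most $\ell$ visits to $s$ in $[\tau,t)$, so they form an initial segment of $\mathcal I_\tau$.

Consider the table value of $a_\tau^*$ minus that of the incumbent. It is nonpositive after step 2 at time $\tau$. Later executions of step 2 cannot increase it. The update at a visit $i$ changes it by $w_i\delta_i$, where $w_i$ refers to the window $\mathcal I_\tau$ and
$$\delta_i=r(x_i)+\gamma U_i(s'_i)-Q_i(x_i)=\xi_i+\gamma(U_i-V^*)(s'_i)-(Q_i-Q^*)(x_i).$$
Hence $g_t(s)\le(\sum_iw_i\delta_i)_+$. The lemma follows from (10), (11) and $|w_i|\le\bar\alpha_i$. ∎

## Appendix C. Sample Complexity Proofs

### C.1 Proof of Theorem 7.1

The sample count follows from $\log K=O(L)$. We prove that, with probability at least $1-\delta$,
$$V^\pi-3\lambda H^2\le\widehat V\le V^m+3\lambda H^2.\tag{12}$$
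This suffices, since $6\lambda H^2=\varepsilon$.

**The left inequality.** Put $\overline V=f_{-\lambda}(V^\pi)$. Fix $s$, and call trial $j$ *good* if $\Psi_{s,j}(\overline V)\ge\overline V(s)-3\lambda H$. Define
$$A(a)=f_{-\lambda}(Q^\pi(s,a))-\overline V(s)+2\lambda H.$$
By convexity of $f_{-\lambda}$, we have $\sum_a\pi(a\mid s)A(a)\ge2\lambda H$. Actions with $A(a)<\lambda H$ contribute at most $\lambda H$ to this sum. Smoothness therefore gives
$$\sum_{a:\,A(a)\ge\lambda H}p(a)A(a)\ge\frac{\lambda H}k.\tag{13}$$

Condition on $a_{s,j}=a$. By (7) with parameter $-\lambda$ and Markov's inequality, with probability at least $1-e^{-L}\ge1/2$,
$$\Psi_{s,j}(\overline V)\ge f_{-\lambda}(Q^\pi(s,a))-\lambda H-\frac{2L}{\lambda\ell_j}.$$
If $A(a)\ge\lambda H$, the trial is then good whenever $\ell_j\ge y(a):=2L/(\lambda A(a))$.

For these actions $1\le y(a)\le K$, because $\lambda^2H\le\lambda A(a)\le2$. Hence at least $\lfloor K/y(a)\rfloor\ge K\lambda A(a)/(4L)$ indices satisfy $\ell_j\ge y(a)$. By (13),
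$$\sum_{j=1}^K\Pr(j\text{ is good})\ge\frac{K\lambda^2H}{8kL}\ge L.$$
The trials are independent, so every state has a good trial except with probability $|\mathcal S|e^{-L}$. In that case, since $1+\gamma H=H$,
$$\widehat\Phi(\overline V-3\lambda H^2)\ge\overline V-3\lambda H^2.$$
Iterating the monotone contraction $\widehat\Phi$ and using $\overline V\ge V^\pi$ proves the left inequality of (12).

**The right inequality.** Let $\mathcal E_x(V)=\lambda^{-1}\log P_xe^{\lambda V}$. This functional is monotone and commutes with adding constants, so it is $1$-Lipschitz. Take a grid of $[0,H]$ with spacing at most $\lambda H$ and at most $2+1/\lambda$ points.

For a state $s$ and a grid point $y$, let $V^{s,y}$ be the fixed point of the map that outputs $y$ at $s$ and agrees with $\widehat\Phi$ elsewhere. It is independent of the trials at $s$. By contraction, $\|V^{s,y}-\widehat V\|\le|y-\widehat V(s)|$.

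Condition on $V^{s,y}$ and $a_{s,j}$. Markov's inequality for the exponential gives, except with probability $e^{-L}$,
$$\frac1{\ell_j}\sum_iV^{s,y}(s'_{s,j,i})\le\mathcal E_{s,a_{s,j}}(V^{s,y})+\frac L{\lambda\ell_j}.$$
Suppose this holds for all $s,j,y$. Choose the grid point nearest to $\widehat V(s)$ and the trial selected by the algorithm. With $x=(s,m(s))$, we obtain
$$\widehat V(s)\le r(x)+\gamma\mathcal E_x(\widehat V)+2\lambda H.$$
This also holds if all scores are negative, since then $\widehat V(s)=0$ and the right side is nonnegative.

Put $\underline V=f_\lambda(V^m)\le V^m$. Then $\mathcal E_x(\underline V)=f_\lambda(P_xV^m)$, so the deterministic inequality (6) gives
$$r(x)+\gamma\mathcal E_x(\underline V)\le\underline V(s)+\lambda H.$$
Thus $M=\max_s(\widehat V-\underline V)(s)$ satisfies $M\le\gamma M+3\lambda H$. This proves the right inequality of (12).

The total failure probability is at most $|\mathcal S|\,[1+K(2+1/\lambda)]\,e^{-L}$. With $X=2|\mathcal S|kH^2/(\varepsilon\delta)\ge2$, this is $O(\delta L^2X^{4-C})$, which is at most $\delta$ for a large absolute constant $C$. ∎

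### C.2 Proof of Theorem 7.2

We combine the self-loop construction of Azar et al. (2013) with the change of measure of Auer et al. (2002). Split $\mathcal A$ into $k$ equal classes, and put $\Delta=80\varepsilon/H^2\le1/(2H)$.

One state is absorbing with zero reward. At each other state, every action pays $1$, and one class is special. A special action stays with probability $\gamma+\Delta$, and any other action stays with probability $\gamma$. Otherwise the process is absorbed.

A policy that puts mass $w$ on the special class of a state has value $v(w)=1/(1-\gamma^2-\gamma w\Delta)$ there. We have
$$v'(w)\ge\frac{\gamma\Delta}{(1-\gamma^2)^2}\ge\frac{\Delta H^2}8=10\varepsilon.$$
The policy $\pi_{\mathbb P}$ has $w\ge1-(1-1/k)^k>0.63$. A successful output must therefore have $w>1/2$ at every nonabsorbing state, and so it identifies every special class.

Choose the special classes independently and uniformly. Some nonabsorbing state $s$ receives at most $T/(|\mathcal S|-1)$ queries in expectation. Abort the algorithm if it attempts more than $M=10T/(|\mathcal S|-1)$ queries at $s$. By Markov's inequality, it still identifies the special class of $s$ with probability at least $0.8$.

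Let $\Pr_i$ be the law of this truncated run when class $i$ is special at $s$. Let $\Pr_0$ be its law when no class is special there. Let $M_i$ count the queries to class $i$ at $s$. The chain rule for relative entropy gives
$$\mathrm{KL}(\Pr\nolimits_0\,\|\,\Pr\nolimits_i)\le\frac{\Delta^2}{(\gamma+\Delta)(1-\gamma-\Delta)}\,\mathbb E_0M_i\le4H\Delta^2\,\mathbb E_0M_i.$$
Since $\sum_iM_i\le M$, the inequalities of Pinsker and Jensen give
$$0.8\le\frac1k\sum_{i=1}^k\Pr\nolimits_i(\text{the answer is }i)\le\frac1k+\sqrt{\frac{2H\Delta^2M}k}.$$
As $k\ge2$, we obtain $M\ge0.045\,k/(H\Delta^2)$. Substituting the values of $M$ and $\Delta$ proves the theorem. ∎
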